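# Tight Round–Bandwidth Tradeoffs for PageRank in the Broadcast Congested Clique – A Theoretical Study

Claude

*Autonomous unpublished manuscript*

## Abstract

PageRank scores the nodes of a graph by a random walk that restarts with probability $\alpha$. Distributed algorithms for it trade rounds against bandwidth. We determine this tradeoff in the broadcast congested clique, where each of $n$ nodes sends one $b$-bit message to all nodes per round and local computation is unlimited. Let $\alpha$ and the relative error $\epsilon$ lie between $1/\mathrm{poly}(n)$ and $1/2$, and let $\log^C n\le b\le n$ for a large constant $C$. On directed graphs the randomized round complexity is $\Theta(\log n/\log b)$ for all such $\alpha$ and $\epsilon$. On undirected graphs with constant $\alpha$ it is $\Theta(1+\log(1/\epsilon)/\log b)$. For constant $\alpha$ we also find the optimal bandwidth for $r\le\log n$ rounds, up to polylogarithmic factors. It is $n^{1/r}$ on directed graphs when $\epsilon\ge1/\mathrm{polylog}(n)$, and $\epsilon^{-2/r}$ on undirected graphs when this quantity is at most $\sqrt n$.

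## 1. Introduction

Web pages with their links, and people with their friendships, form graphs that are often too large for one machine. PageRank (Page et al., 1999) is a standard way to rank their nodes. It is the stationary distribution of a walk that moves to a random out-neighbor with probability $1-\alpha$ and otherwise restarts at a uniformly random node.

Several works give provable guarantees for computing PageRank when every node is a processor (Das Sarma et al., 2015; Luo, 2019; 2020). For undirected graphs, constant $\alpha$ and relative error $1/\log^d n$, Luo (2020) uses $O(d\log\log n)$ rounds of the congested clique, with $O(d\log^3n)$ bits per pair of nodes per round. These results raise the question of how much bandwidth a given accuracy and a given number of rounds actually require.

We answer this question for the broadcast version of the model, in which a node sends the same message to everyone. The push step of vertex-centric PageRank has this form, and every broadcast algorithm also runs in the model of Luo (2020). Our lower bounds concern broadcast only. Comparable bounds for point-to-point messages face barriers from circuit complexity (Drucker et al., 2014).

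**Our Contributions.** Let $\alpha,\epsilon\in[n^{-c},1/2]$ for a constant $c$, let $\log^Cn\le b\le n$, and let $1\le r\le\log n$. We prove the following bounds, where $\tilde\Theta$ hides polylogarithmic factors in $n$.

| Graphs | Rounds at bandwidth $b$ | Bandwidth for $r$ rounds (constant $\alpha$) |
|---|---|---|
| Directed | $\Theta(\log n/\log b)$ | $\tilde\Theta(n^{1/r})$, if $\epsilon\ge1/\mathrm{polylog}(n)$ |
| Undirected, constant $\alpha$ | $\Theta(1+\log(1/\epsilon)/\log b)$ | $\tilde\Theta(\epsilon^{-2/r})$, if $\epsilon^{-2/r}\le\sqrt n$ |

Our main algorithm gives the upper-left entry. It shows that on directed graphs, walks of polynomial length and inverse-polynomial error cost only a constant factor more rounds than constant $\alpha$ and $\epsilon$. This algorithm relies on unlimited local computation. Our other two algorithms take polynomial time.

In the setting of Luo (2020), we obtain **one round** with $O(\log^{2d+4}n)$ bits, or $\lceil2d\rceil$ rounds with $O(\log^5n)$ bits. These messages are longer than Luo's, but each node produces only one per round. We also show that $\Omega(d)$ broadcast rounds are necessary at any fixed polylogarithmic bandwidth.

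## 2. Preliminaries

**Broadcast Congested Clique Model.** The input is a simple unweighted graph on nodes $1,\dots,n$, with out-degrees $d_v\ge1$. Each node knows its in-neighbors and out-neighbors. In each of $r\ge1$ rounds, every node writes $b\ge1$ bits that all nodes read. The nodes share a random string, and local computation is unlimited. A quantity is *public* if every node can compute it.

**The Problem of PageRank Approximation.** Each node $v$ must output $\hat\pi(v)$ with
$$|\hat\pi(v)-\pi(v)|\le\epsilon\,\pi(v).\tag{1}$$
Our algorithms satisfy (1) at all nodes simultaneously with probability at least $1-1/n$. Our lower bounds hold even for success probability $2/3$. Throughout, $n$ is large and $\alpha,\epsilon\in[n^{-c},1/2]$. Hidden constants may depend on $c$, and on $\alpha$ when $\alpha$ is constant. "With high probability" means with failure probability below any desired inverse polynomial.

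**Rescaling.** Put $W_{uv}=(1-\alpha)/d_u$ for each arc $(u,v)$, and $W_{uv}=0$ otherwise. The row vector $x^*=n\pi/\alpha$ satisfies
$$x^*=\mathbf 1+x^*W=\sum_{t\ge0}\mathbf 1W^t,\qquad x^*\ge\mathbf 1,\qquad\|x^*\|_1=n/\alpha .$$
Inequalities, quotients and scalar functions of vectors are taken entrywise.

**Comparison Principle.** Let $F$ be a monotone $\ell_1$-contraction on nonnegative vectors, with fixed point $z$. Then $F(y)\le y$ implies $z\le y$, and $F(y)\ge y$ implies $z\ge y$. Both follow by iterating $F$ from $y$.

## 3. Main Competitors

**Stitching Walks.** IPRA (Das Sarma et al., 2015) and Radar-Push (Luo, 2019) join short walks into long ones. On undirected graphs with constant $\alpha$, they take $O(\sqrt{\log n})$ and $O(\log\log n)$ rounds. Luo (2020) lowers the bandwidth of Radar-Push by starting with deterministic pushes. In the massively parallel model, Łącki et al. (2020) handle directed graphs in $\tilde O((\log\log n)^2+\log^2(1/\alpha))$ rounds. All of these methods use point-to-point messages.

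**Pushing and Linear Solvers.** Fractional-Push amounts to the iteration $x\leftarrow\mathbf 1+xW$. It works under broadcast and takes $O(\alpha^{-1}\log n)$ rounds. Forster and de Vos (2022) solve undirected Laplacian systems in polylogarithmically many broadcast rounds. In the sequential setting, Cohen et al. (2016) reduce directed PageRank to a sequence of high-accuracy solves on Eulerian graphs. We cannot afford such a sequence, because our total budget is $O(\log n/\log b)$ rounds.

**Lower Bounds.** We know of no earlier lower bound for PageRank in the broadcast congested clique. The closest results are pointer-chasing bounds (Nisan & Wigderson, 1993; Guruswami & Onak, 2016) and the streaming bound of Chen et al. (2021) for sampling directed walks. Our directed instance follows the last of these in placing one hidden pointer before layers of large out-degree. Our undirected bound uses a different argument, based on products of random sign matrices.

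## 4. Our Idea: Capped-Push + Ladders

A node can estimate its inflow by sampling in-neighbors, provided that it roughly knows their masses. Initially these masses could be anywhere between $1$ and $n/\alpha$. We therefore cap all masses and raise the cap geometrically.

### 4.1. Capped-Push

For $B>1$, let $z_j$ be the fixed point of
$$F_j(x)=\min(B^j,\ \mathbf 1+xW).$$
Such fixed points also appear as the clearing vectors of Eisenberg and Noe (2001).

**Lemma 1.** *We have $z_0=\mathbf 1$ and $z_{j-1}\le z_j\le Bz_{j-1}$. If $B^j\ge n/\alpha$, then $z_j=x^*$.*

*Proof.* The map $F_j$ is a monotone contraction, with $F_j(z_{j-1})\ge z_{j-1}$ and $F_j(Bz_{j-1})\le Bz_{j-1}$. The comparison principle gives the inequalities. The two equalities follow by substitution. □

**Algorithm 1** Capped-Push in $r$ Rounds

Set $B=(n/\alpha)^{1/r}$, $T=\lceil\alpha^{-1}\ln(12n/(\alpha\epsilon))\rceil$, $\delta=\epsilon/(4T)$, $k=\Theta(B\delta^{-2}\log n)$ and $y=\mathbf 1$. For $j=1,\dots,r$:

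1. If $j=1$, each node $u$ broadcasts $d_u$ and $k$ independent random out-neighbors. Let $\hat W_{uv}$ be $1-\alpha$ times the fraction of these samples equal to $v$.
2. If $j>1$, each node $v$ broadcasts $(yW)_v$ and $k$ independent in-neighbors $u$, drawn with probability proportional to $y_uW_{uv}$. Define $(x\hat W)_v$ as $(yW)_v$ times the sample average of $x_u/y_u$, or as $0$ if $v$ has no in-neighbors.
3. Every node applies $\hat F(x)=\min(B^j,\mathbf 1+x\hat W)$ to $y$ a total of $T$ times, and calls the result $y$.

Output $\alpha y/n$.

**Theorem 1.** *For $1\le r\le\log n$, Algorithm 1 achieves (1) on directed graphs in $r$ rounds with bandwidth $O((n/\alpha)^{1/r}\alpha^{-2}\epsilon^{-2}\log^4n)$.*

*Proof.* We show by induction that $y$ has relative error at most $\epsilon$ from $z_j$ after round $j$. Condition on the earlier rounds, so that $z_{j-1}/2\le y\le2z_{j-1}$. The exact iterates $x^{(t)}=F_j^t(y)$ do not depend on the new samples. They stay between $z_{j-1}/2$ and $2Bz_{j-1}$, because $F_j$ maps this interval into itself.

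For $j>1$, the sampled ratios $x^{(t)}_u/y_u$ therefore lie in $[1/4,4B]$. For $j=1$, the number $(x^{(t)}\hat W)_v$ is a sum of independent variables in $[0,B/k]$, and $\hat F$ adds $1$ to it. In both cases, Chernoff bounds show that with high probability $\hat F(x^{(t)})$ is within a factor $e^{\delta}$ of $x^{(t+1)}$ for all $t<T$. This remains true when $(yW)_v$ is rounded to $O(\log n)$ bits.

The map $\hat F$ is monotone and satisfies $\hat F(ax)\le a\hat F(x)$ for $a\ge1$. By induction on $t$, the vector $\hat F^t(y)$ is thus within a factor $e^{t\delta}$ of $x^{(t)}$. Finally,
$$\|x^{(T)}-z_j\|_1\le(1-\alpha)^T\cdot3n/\alpha\le\epsilon/4,$$
and $z_j\ge\mathbf 1$. This completes the induction. Each message has $O(k\log n)$ bits. □

### 4.2. Main Algorithm and Correctness

To remove the dependence on $\alpha$ and $\epsilon$, we replace neighbor sampling by a spectral sketch. A sketch controls only a global norm of the error, so a few entries can remain badly wrong. Repairing them before each increase of the cap would square the number of rounds. We instead maintain estimates for all caps at once and improve them together.

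Fix an integer $B\in[\log^2n,n]$. Put $m=\lceil\log_B(n/\alpha)\rceil$ and $\Lambda=2+2m\ln B=O(\log n)$. For $x\ge\mathbf 1$, define
$$\|f\|_x^2=\sum_vf_v^2+\sum_{u,v}x_uW_{uv}(f_u-f_v)^2=fL_xf^\top .$$
The dual norm is given by $\|\rho\|_{x,*}^2=\rho L_x^{-1}\rho^\top$.

**Definition 1.** For $\mathbf 1\le x\le B^j\mathbf 1$, let $\mathrm{err}_j(x)$ be the minimum of $\|\sigma\|_1+\|\rho\|_{x,*}^2$ over all decompositions
$$x-xW=\mathbf 1-o+\rho+\sigma$$
in which the *overflow* $o\ge0$ is supported on $\{v:x_v=B^j\}$.

In particular, $\mathrm{err}_j(z_j)=0$.

**Definition 2.** A *ladder* is a sequence $\mathbf x=(x_0,\dots,x_m)$ of vectors with $x_0=\mathbf 1$ and $x_{j-1}\le x_j\le Bx_{j-1}$. Its potential is
$$V(\mathbf x)=\sum_{j=1}^mB^{-6j}\,\mathrm{err}_j(x_j).$$
A ladder $\mathbf x'$ is *near* $\mathbf x$ if $x_j/(2B)\le x'_j\le2Bx_j$ for all $j$.

The following lemma, proved in Appendix A, assumes that the out-degrees have been broadcast.

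**Lemma 2.** *Let $x$ be public with $\mathbf 1\le x\le n^{O(1)}\mathbf 1$, let $A=\mathrm{diag}(x)W$, and let $n^{-O(1)}\le\eta\le1$. With high probability, three rounds of bandwidth $\eta^{-2}\mathrm{polylog}(n)$ make the following public:*

- *a matrix $\tilde L$ with $\Omega(1)L_x\preceq\tilde L\preceq O(1)L_x$;*
- *the vector $xW$, to any prescribed inverse-polynomial precision;*
- *a matrix $\hat A$ with $\|f(\hat A-A)\|_{x,*}\le\eta\|f\|_x$ for all $f$ simultaneously.*

Given this sketch at $x$, we estimate $x'W$ by $xW+(x'/x-\mathbf 1)\hat A$. Define $\mathrm{est}_j(x')$ in the same way as $\mathrm{err}_j(x')$, using this estimate in place of $x'W$ and $\tilde L$ in place of $L_{x'}$. The function $\mathrm{est}_j$ is public.

**Algorithm 2** Estimating PageRanks with a Ladder

1. Broadcast the out-degrees, and set $x_j=\mathbf 1$ for all $j$.
2. Repeat $\Theta(\log n/\log B)$ times:
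   - Apply Lemma 2 to $x_1,\dots,x_m$ in parallel, with $\eta=B^{-5}$ and fresh randomness.
   - Replace $\mathbf x$ by a ladder $\mathbf x'$ near $\mathbf x$ that minimizes $\sum_jB^{-6j}\mathrm{est}_j(x'_j)$.
3. Output $\alpha x_m/n$.

There are finitely many choices for the overflow supports, and each gives a continuous problem on a compact set. Hence the minimum exists. All nodes select the same minimizer by a fixed rule, so the ladder is never transmitted.

**Correctness.** We need two facts: small error implies closeness to $z_j$, and every ladder has a much better ladder near it. Both follow from one convexity inequality, of the kind used to study entropy decay in Markov chains.

**Lemma 3.** *Let $x,y>0$ and $f=x/y$. Let $U\ge0$ be convex and differentiable, and put $\bar U(a)=U(a)-aU'(a)$. Then*
$$\langle x-xW,U'(f)\rangle+\langle y-yW,\bar U(f)\rangle\ \ge\ \sum_{u,v}y_uW_{uv}\big[U(f_u)-U(f_v)-U'(f_v)(f_u-f_v)\big].$$

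*Proof.* The left side equals
$$\sum_uy_uU(f_u)-\sum_{u,v}y_uW_{uv}\big[U(f_v)+U'(f_v)(f_u-f_v)\big].$$
Now use $U\ge0$ and $\sum_vW_{uv}\le1$. □

**Lemma 4.** *If $\mathbf 1\le x\le B^j\mathbf 1$ and $j\le m$, then $\|\ln(x/z_j)\|_x^2\le\Lambda^2\,\mathrm{err}_j(x)$.*

*Proof.* Take an optimal decomposition $(o,\rho,\sigma)$ for $x$, and write $z_j-z_jW=\mathbf 1-o^z$. Put $g=\ln(x/z_j)$ and $\psi(a)=e^a-1-a$. Apply Lemma 3 with $y=z_j$ and $U(a)=a\ln a-a+1$, for which $\bar U(a)=1-a$. After rearranging,
$$\sum_v\psi(g_v)+\sum_{u,v}x_uW_{uv}\psi(g_v-g_u)\le\langle\rho+\sigma,g\rangle-\langle o,g\rangle-\langle o^z,\mathbf 1-e^g\rangle .$$
We have $g\ge0$ on the support of $o$ and $g\le0$ on the support of $o^z$. The last two terms can therefore be dropped.

Also $|g_v|\le m\ln B$ and $\psi(a)\ge a^2/(2+|a|)$. It follows that
$$\frac{\|g\|_x^2}{\Lambda}\le\|\rho\|_{x,*}\|g\|_x+\frac\Lambda2\|\sigma\|_1\le\frac{\|g\|_x^2}{2\Lambda}+\frac\Lambda2\,\mathrm{err}_j(x).\qquad\square$$

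For $\mathbf 1\le y\le B^{j-1}\mathbf 1$, let $\mathcal T_j(y)$ be the fixed point of the monotone contraction
$$x\mapsto\max\big(y/2,\ \min(B^j,\ 2By,\ \mathbf 1+xW)\big).$$
It lies between $\mathbf 1$ and $B^j\mathbf 1$. This operator is used only in the analysis.

**Lemma 5.** *We have $\mathrm{err}_j(\mathcal T_j(y))\le4B^2\,\mathrm{err}_{j-1}(y)$.*

*Proof.* Put $x=\mathcal T_j(y)$ and $f=x/y$, so that $1/2\le f\le2B$. The fixed-point equation gives
$$x-xW=\mathbf 1-o'+\sigma',$$
where $o'\ge0$ is supported on $\{x_v=B^j\}$. Here $\sigma'_v<0$ only if $f_v=2B$, and $\sigma'_v>0$ only if $f_v=1/2$. It suffices to bound $\|\sigma'\|_1$.

Let $(o,\rho,\sigma)$ be an optimal decomposition for $y$. Take $U(a)=\frac12\mathrm{dist}(a,[1,B])^2$, and put $g=U'(f)$, so that $-1/2\le g\le B$. Then
$$\bar U(f_v)=\begin{cases}-g_v(B+g_v/2)&\text{if }g_v\ge0,\\-g_v(1+g_v/2)&\text{if }g_v\le0.\end{cases}$$
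We bound the terms of Lemma 3 in turn.

- The formula above gives $g+\bar U(f)\le-g^2/2$.
- On the support of $o'$ we have $f\ge B$, so $\langle o',g\rangle\ge0$.
- On the support of $o$ we have $f\le B$, so $\langle o,\bar U(f)\rangle\ge0$.
- The sign conditions on $\sigma'$ give $\langle\sigma',g\rangle\le-\|\sigma'\|_1/2$.
- Since $U$ is convex and $U'$ is $1$-Lipschitz, the bracket in Lemma 3 is at least $(g_u-g_v)^2/2$.

Together these yield
$$\tfrac12\|g\|_y^2+\tfrac12\|\sigma'\|_1\le\langle\rho+\sigma,\bar U(f)\rangle .$$
The value $\bar U(f_v)$ is a $2B$-Lipschitz function of $g_v$ that vanishes at $0$. The right side is therefore at most
$$2B\|\rho\|_{y,*}\|g\|_y+2B^2\|\sigma\|_1\le\tfrac12\|g\|_y^2+2B^2\,\mathrm{err}_{j-1}(y).\qquad\square$$

**Lemma 6.** *Near every ladder $\mathbf x$ there is a ladder $\mathbf y$ with $V(\mathbf y)\le4B^{-4}V(\mathbf x)$.*

*Proof.* Set $y_0=\mathbf 1$ and $y_j=\mathcal T_j(x_{j-1})$. Clearly $y_0\le y_1\le By_0$. Since $x_{j-1}\le x_j\le Bx_{j-1}$, the map defining $y_{j+1}$ sends $y_j$ to a vector that is at least $y_j$. It sends $By_j$ to a vector that is at most $By_j$. By comparison, $\mathbf y$ is a ladder.

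It is near $\mathbf x$ because $x_{j-1}/2\le y_j\le2Bx_{j-1}$. Lemma 5 and $\mathrm{err}_0(\mathbf 1)=0$ give $V(\mathbf y)\le4B^2B^{-6}V(\mathbf x)$. □

### 4.3. Round Complexity and Bandwidth

**Round Complexity.** Suppose that all sketches succeed. Fix a level $j$, and let $x=x_j$ and $x'=x'_j$, where $\mathbf x'$ is any ladder near $\mathbf x$. The matrices $L_x$ and $L_{x'}$ agree within a factor $2B$. The exponential function is $2B$-Lipschitz below $\ln(2B)$. Thus Lemma 4 and the triangle inequality give
$$\|x'/x-\mathbf 1\|_x^2\le4B^2\|\ln(x'/x)\|_x^2\le16B^3\Lambda^2\big(\mathrm{err}_j(x')+\mathrm{err}_j(x)\big).$$
Let $\xi$ be the error in our estimate of $x'W$. Since $\eta=B^{-5}$ and $32\Lambda^2\le B^3$,
$$\|\xi\|_{x,*}^2\le B^{-4}\big(\mathrm{err}_j(x')+\mathrm{err}_j(x)\big)+\zeta .$$
Here $\zeta$ comes from rounding $xW$, and we can make it any inverse polynomial.

Adding $\pm\xi$ to $\rho$ converts a decomposition for $\mathrm{err}_j$ into one for $\mathrm{est}_j$, and conversely. Passing between $L_{x'}$ and $\tilde L$ costs a factor $O(B)$. Hence
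$$\mathrm{est}_j(x')\le O(B)\big(\mathrm{err}_j(x')+B^{-4}\mathrm{err}_j(x)+\zeta\big),\tag{2}$$
$$\mathrm{err}_j(x')\le O(B)\big(\mathrm{est}_j(x')+B^{-4}\mathrm{err}_j(x)+\zeta\big).\tag{3}$$
In (3) we absorbed a term $O(B^{-3})\mathrm{err}_j(x')$ into the left side.

Apply (3) to the ladder $\mathbf x'$ chosen by the algorithm, and (2) to the ladder $\mathbf y$ of Lemma 6. The minimality of $\mathbf x'$ gives
$$V(\mathbf x')\le O(B^2)\big(V(\mathbf y)+B^{-4}V(\mathbf x)+\zeta\big)\le V(\mathbf x)/B+B^3\zeta .$$
Initially $V\le n$. Also $B^m\le n^2/\alpha$. After $t$ iterations we therefore have
$$\mathrm{err}_m(x_m)\le(n^2/\alpha)^6\,(nB^{-t}+2B^3\zeta).$$
For some $t=O(\log n/\log B)$ and small enough $\zeta$, this is at most $\epsilon^2/(4\Lambda^2)$. Lemmas 1 and 4 then give $|\ln(x_m/x^*)|\le\epsilon/2$ in every entry, which implies (1).

**Bandwidth.** The $m$ sketches use $B^{10}\mathrm{polylog}(n)$ bits per node. Taking $B=\lfloor b^{1/20}\rfloor$ proves our main upper bound.

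**Theorem 2.** *There is a constant $C$ such that, for $\alpha,\epsilon\in[n^{-c},1/2]$ and $\log^Cn\le b\le n$, Algorithm 2 achieves (1) on directed graphs in $O(\log n/\log b)$ rounds with bandwidth $b$.*

### 4.4. Undirected Graphs

On an undirected graph, the column vector $\phi_v=x^*_v/d_v$ satisfies $\phi=1/d+W\phi$. In particular, $W\phi\le\phi\le1/\alpha$, so no caps are needed. We combine this reversibility, as in Lofgren et al. (2015), with the sequential Monte Carlo method of Halton (1962).

**Algorithm 3** Estimating PageRanks on an Undirected Graph

Set $T=\lceil\alpha^{-1}\ln(80n/(\alpha\epsilon^2))\rceil$, $k=\lceil7T(10/(\alpha\epsilon^2))^{1/r}\rceil$ and $g=0$. In each of $r$ rounds:

1. Node $v$ broadcasts $d_v$, $(Wg)_v$, and $T$ lists of $k$ independent random neighbors. Let $(\hat W_tf)_v$ be $1-\alpha$ times the average of $f$ over its $t$-th list.
2. Every node computes $g_0=g$ and $g_t=1/d+Wg+\hat W_t(g_{t-1}-g)$ for $t\le T$. It then sets $g=g_T$.

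Node $v$ estimates $x^*_v$ by $1+d_v(Wg)_v$. It outputs $\alpha/n$ times the median of $O(\log n)$ independent copies, run in parallel.

**Theorem 3.** *For constant $\alpha$ and $1\le r\le\log n$, Algorithm 3 achieves (1) on undirected graphs in $r$ rounds with bandwidth $O(\epsilon^{-2/r}\log^4n)$.*

*Proof.* Suppose that a round starts with $\mathbb E(g-\phi)^2\le s\phi$ entrywise. Initially $s=1/\alpha$. The errors $e_t=g_t-\phi$ satisfy
$$e_t=W^te_0+\sum_{i=1}^tW^{t-i}\nu_i,\qquad\nu_i=(\hat W_i-W)(g_{i-1}-g).$$
Given the past, the entries of $\nu_i$ are independent and have mean zero. They are therefore orthogonal to one another, to earlier noise, and to $e_0$.

If $\mathbb Ee_{i-1}^2\le2s\phi$, then $\mathbb E(g_{i-1}-g)^2\le6s\phi$, and so $\mathbb E\nu_i^2\le6s\phi/k$. Jensen's inequality gives $(W^te_0)^2\le(1-\alpha)^tW^t(e_0^2)$. By induction on $t$,
$$\mathbb Ee_t^2\le\big((1-\alpha)^t+6t/k\big)s\phi\le2s\phi .$$
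Our parameters satisfy $n(1-\alpha)^T\le T/k$. Each round therefore multiplies $s$ by at most $7T/k$.

In the last round, the error at $v$ is $d_v(We_T)_v$. For $i\ge1$, reversibility and the absence of parallel edges give
$$d_v(W^i)_{vw}=d_w(W^i)_{wv}\le\sum_y(W^{i-1})_{yv}\le x^*_v .$$
Hence $\sum_w(d_v(W^i)_{vw})^2\phi_w\le x^*_vd_v\phi_v=(x_v^*)^2$. The mean squared error at $v$ is thus at most
$$\big(n(1-\alpha)^T+6T/k\big)s\,(x^*_v)^2\le\alpha^{-1}(7T/k)^r(x^*_v)^2\le\epsilon^2(x^*_v)^2/10 .$$
Chebyshev's inequality and the median give (1).

A round amplifies magnitudes and rounding errors by a factor $O(1/\alpha)$. The total amplification is polynomial, so $O(\log n)$-bit numbers suffice. The bandwidth is $O(Tk\log^2n)$. □

## 5. Matching Lower Bounds

Both hard distributions are built from independent inputs $X_0,\dots,X_r$. The neighborhood of each node is either fixed or depends on just one $X_j$. In the latter case the node belongs to *player $j$*. By averaging, fix a random string for which the algorithm succeeds with probability at least $2/3$ over the inputs.

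Let $Z_j$ consist of $X_0,\dots,X_{j-1}$ and all messages of the first $j$ rounds. Let $Y_j$ consist of $Z_{j-1}$ and the messages of player $j$ in round $j$.

**Lemma 7.** *For $1\le j\le r$:*

1. *Given $Y_j$, the input $X_j$ is independent of the other inputs, and $X_{j-1}$ has the same law as it has given $Z_{j-1}$.*
2. *$Z_j$ contains $Y_j$, and is determined by $Y_j$ and the inputs other than $X_j$.*
3. *$I(X_j;Y_j)$ is at most the total number of bits written by player $j$.*

*Proof.* The inputs consistent with a value of $Z_{j-1}$ form a product set. Passing to $Y_j$ restricts only its $j$-th factor, which proves part 1. Part 2 holds because the other messages of round $j$ do not use $X_j$. For part 3, condition on all the other inputs. They are independent of $X_j$, and together with the messages of player $j$ they determine $Y_j$. □

### 5.1. Directed Graphs

**Theorem 4.** *Let $\alpha\le1/2$ and $\gamma\ge1$. An $r$-round algorithm that estimates all PageRanks of directed graphs within a factor $\gamma$ needs $b=\Omega\big((n/\gamma^2)^{1/r}/r^3\big)$.*

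*Proof.* Put $\Delta=\lfloor(n/\gamma^2)^{1/r}/1024\rfloor$. We may assume $\Delta\ge1$. Put $N_j=2\Delta^{r-j}$.

**The Graph.** For each $0\le j\le r$, each word $\tau\in[\Delta]^j$ and each $i\in[N_j]$, create a *slot* $(\tau,i)$. A slot consists of an entry node with one arc to an exit node. Every level has $N_0$ slots.

For $j\ge1$, the input $X_j$ consists of independent uniformly random tables $T_\tau:[N_{j-1}]\to[N_j]$, one for each $\tau\in[\Delta]^j$. Below level $r$, the exit of $(\tau,i)$ points to the entry of $(\tau a,T_{\tau a}(i))$ for every $a\in[\Delta]$. Exits at level $r$ point into a fixed two-cycle.

A hub has a single arc, to the entry of slot $i_0$ at level $0$, where $X_0=i_0$ is uniform in $[N_0]$. All remaining nodes point only to the hub. There are at least $n/2$ of them.

Player $j\ge1$ owns the exits of level $j-1$ and the entries of level $j$, which is $2N_0$ nodes. Player $0$ owns the hub and the entries of level $0$.

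**What PageRank Reveals.** Fix $\tau\in[\Delta]^r$, and follow its prefixes to define $i_j=T_{\tau_1\cdots\tau_j}(i_{j-1})$. Then $i_r\in\{1,2\}$. Walks through the hub give the exit of $(\tau,i_r)$ the value
$$x^*\ge\frac n2\,(1-\alpha)^{2r+3}\Delta^{-r}\ge16^r\gamma^2 .$$
No walk through the hub reaches the other exit with word $\tau$. Walks starting at level $j$ contribute at most $2N_j\Delta^{-(r-j)}=4$ to it, so its value is at most $4(r+1)$.

The output of the exit of $(\tau,1)$ therefore reveals $i_r$. This node has a fixed neighborhood. Hence $i_r$ can be guessed from $Z_r$ with probability at least $2/3$.

**What the Messages Reveal.** Let $\delta_j$ be the expected total variation distance between the law of $i_j$ given $Z_j$ and the uniform law, averaged over $\tau$. Then $\delta_0=0$ and $\delta_r\ge1/6$.

Let $D(i)\in[0,1]$ be the distance from uniform of $T_{\tau_1\cdots\tau_j}(i)$ given $Y_j$. Parts 1 and 2 of Lemma 7 give
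$$\delta_j=\mathbb E\,D(i_{j-1})\le\delta_{j-1}+\mathbb E\,\frac1{N_{j-1}}\sum_iD(i).$$
The input $X_j$ has $N_0\Delta$ independent entries, and $I(X_j;Y_j)\le2N_0br$. The average information per entry is thus at most $2br/\Delta$. By Pinsker's inequality and concavity, the last term above is at most $\sqrt{br/\Delta}$. So $r\sqrt{br/\Delta}\ge1/6$, as required. □

### 5.2. Undirected Graphs

Here we pass a signed signal through random sign matrices. Each layer shrinks it by a factor of only about $\sqrt\Delta$, although the layer holds $\Delta$ bits per node. We show that the direction of the signal remains unknown after $r$ rounds.

**Theorem 5.** *For constant $\alpha\le1/2$, an $r$-round algorithm that achieves (1) on connected undirected graphs needs*
$$b=\Omega\big(\min\{\epsilon^{-2/r},\sqrt{n/r}\}/r^7\big).$$

*Proof.* Put $\Delta=\lfloor c_0\min\{\epsilon^{-2/r},\sqrt{n/r}\}\rfloor$ for a small constant $c_0$. Suppose for contradiction that $\Delta\ge C_0br^7$ for a large constant $C_0$. Write $q=1-\alpha$. In this proof, vectors are columns, and unmarked norms are Euclidean or spectral.

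**The Graph.** Let $X_0=\sigma$ be uniform in $\{\pm1\}^\Delta$, and put $A_0=\sigma\mathbf 1^\top$. For $j\ge1$, let $X_j=A_j$ be a uniform $\Delta\times\Delta$ sign matrix.

For $i\in[\Delta]$ and $s\in\{\pm1\}$, create entry nodes $a^s_{j,i}$ for $0\le j\le r$, and exit nodes $c^s_{j,i}$ for $-1\le j\le r$. Add edges as follows.

- Join $a^s_{j,i}$ to $c^s_{j,i}$ by $\Delta$ internally disjoint paths of length two.
- Join $c^s_{j-1,l}$ to $a^{s'}_{j,i}$, where $s'=sA_j(i,l)$.
- Attach $K\Delta$ leaves to each $c^+_{-1,l}$, for a large constant $K$.
- Add $\Delta$ nodes, each adjacent to all exits of layer $r$. Attach all unused nodes as leaves to one of them.

Only $O(r\Delta^2)\le n$ nodes are required, and the graph is connected. Player $j$ owns the exits of layer $j-1$ and the entries of layer $j$, which is $4\Delta$ nodes.

**The Initial Signal.** Use $\phi=x^*/d$ as in Section 4.4. Call the leaves and path midpoints *small*. All other nodes have degree at least $\Delta$, and we let $\Phi$ be the maximum of $\phi$ over them.

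Small nodes have $\phi\le1+q\Phi$, and $\Phi\le1+q\Phi$ because $\Phi\le1/\alpha$. Hence $\Phi\le1/\Delta+q(1+q\Phi)$, which gives $\Phi\le q/(1-q^2)+O(1/\Delta)$.

By symmetry, the nodes $c^s_{-1,l}$ share a value $\phi^s$. These values satisfy
$$\phi^-\le1/\Delta+q\Phi,\qquad\phi^+\ge\frac{qK}{K+1}(1+q\phi^+).$$
Therefore
$$\beta:=\phi^+-\phi^-\ge\frac q{1+q}-O(1/K+1/\Delta)\ge\frac14 .$$

**Propagation.** Put $p_j(i)=\phi(a^+_{j,i})-\phi(a^-_{j,i})$ and $h_j(i)=\phi(c^+_{j,i})-\phi(c^-_{j,i})$, so that $h_{-1}=\beta\mathbf 1$. Let $t=q^2/4\in[1/16,1/4]$, $M_j=qA_j/(2\Delta)$ and $M_{r+1}=0$. Eliminating the midpoints from $\phi=1/d+W\phi$ gives
$$(1-t)p_j-th_j=M_jh_{j-1},\qquad(1-t)h_j-tp_j=M_{j+1}^\top p_{j+1}.$$
Starting from $R_{-1}=0$ and $f_{-1}=\mathbf 1$, define
$$D_j=(1-t)I-M_jR_{j-1}M_j^\top,\qquad S_j=(1-t)D_j-t^2I,$$
$$R_j=S_j^{-1}D_j,\qquad f_j=tS_j^{-1}M_jf_{j-1}.$$
These are well defined. Indeed, $\|M_j\|^2\le t$, and $\|R_{j-1}\|\le2$ implies $\|D_j^{-1}\|\le4$. Then $R_j=((1-t)I-t^2D_j^{-1})^{-1}$ has norm at most $2$. We also get
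$$\|S_j-(1-2t)I\|\le2\|M_j\|^2,\qquad\|S_j\|\le1 .$$
Substitution shows inductively that $h_j=\beta f_j+R_jM_{j+1}^\top p_{j+1}$. In particular, $h_r=\beta f_r$.

The vector $f_0$ is a positive constant multiple of $\sigma$. Let $u_0=\sigma/\sqrt\Delta$. Let $u_j$ be the unit vector along $S_j^{-1}A_ju_{j-1}$, or a fixed unit vector if this is zero. Then $u_j$ depends only on $X_0,\dots,X_j$, and $f_j$ is a multiple of it.

The matrix $S_j^{-1}$ moves a unit direction by at most $8\|M_j\|^2$. For $j\ge1$ we have $\mathbb E\|M_j\|^4\le\mathbb E\,\mathrm{tr}\big((M_j^\top M_j)^2\big)=O(1/\Delta)$. Also, $\|A_ju_{j-1}\|^2/\Delta$ has mean $1$ and variance at most $2/\Delta$. Thus
$$\mathbb E\,\|u_j-A_ju_{j-1}/\sqrt\Delta\|^2=O(1/\Delta).\tag{4}$$
With probability $1-O(r/\Delta)$, we have $\|A_ju_{j-1}\|\ge\sqrt\Delta/2$ for all $j\ge1$. In that case $\|h_r\|\ge c_1^r\Delta^{(1-r)/2}$ for a constant $c_1>0$.

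**What PageRank Reveals.** The last exits have fixed neighborhoods. Their outputs therefore give an estimate $\hat h$ of $h_r$ that is determined by $Z_r$. When (1) holds, $\|\hat h-h_r\|\le2\epsilon\sqrt\Delta/\alpha$.

By the choice of $c_0$, we get $\|\hat h-h_r\|\le\|h_r\|/2$ and $h_r\ne0$ with probability at least $1/2$. The orthogonal projection $\Pi$ onto the span of $\hat h$ consequently satisfies
$$\mathbb E\|\Pi u_r\|^2\ge3/8.\tag{5}$$

**What the Messages Reveal.** Put $\delta=c_2/r^2$ for a small constant $c_2$. For large $C_0$ we have $\delta\Delta\ge1$ and $I(A_j;Y_j)\le4\Delta br\le\delta^3\Delta^2$.

Let $\kappa_j$ be the supremum of $(\mathbb E\|\Pi u_j\|^2)^{1/2}$ over orthogonal projections $\Pi$ that are determined by $Z_j$ and have rank at most $\delta\Delta$. Then $\kappa_0\le\sqrt\delta$. We claim that
$$\kappa_j\le\kappa_{j-1}+O(\sqrt\delta).\tag{6}$$
This gives $\kappa_r\le1/2$, contradicting (5).

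To prove (6), write $u=u_{j-1}$ and $A=A_j$. By Lemma 7,
$$\Sigma:=\mathbb E[uu^\top\mid Z_{j-1}]=\mathbb E[uu^\top\mid Y_j].$$
Let $u'$ be the projection of $u$ onto the eigenspaces of $\Sigma$ with eigenvalues above $1/(\delta\Delta)$, and let $u''=u-u'$. Since $\mathrm{tr}\,\Sigma=1$,
$$\mathbb E\|u'\|^2\le\kappa_{j-1}^2,\qquad\mathbb E[u''u''^\top\mid Y_j]\preceq\frac I{\delta\Delta},\qquad\mathbb E[u'u''^\top\mid Y_j]=0.$$

Take any orthogonal projection $\Pi$ determined by $Z_j$. Define a quadratic form on $\Delta\times\Delta$ matrices by $H(G)=\mathbb E[\|\Pi Gu''\|^2\mid Y_j]$. It is positive semidefinite, with
$$\|H\|\le\frac1{\delta\Delta},\qquad\mathrm{tr}\,H=\mathbb E\big[\mathrm{rank}(\Pi)\,\|u''\|^2\mid Y_j\big]\le\Delta .$$
Hence $\|H\|_F^2\le1/\delta$. By Lemma 7, $\mathbb E\|\Pi Au''\|^2=\mathbb E\,H(A)$.

For a uniform sign matrix $G$, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives
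$$\ln\mathbb E\,e^{\lambda(H(G)-\mathrm{tr}H)}=O(\lambda^2\|H\|_F^2)$$
whenever $|\lambda|\,\|H\|$ is below an absolute constant. Apply the variational formula for relative entropy to the law of $A$ given $Y_j$, and average over $Y_j$. This yields
$$\lambda\,\mathbb E[H(A)-\mathrm{tr}H]\le I(A;Y_j)+O(\lambda^2/\delta).$$
Taking $\lambda=\pm\delta^2\Delta$, we obtain
$$\big|\mathbb E\|\Pi Au''\|^2-\mathbb E\,\mathrm{tr}H\big|=O(\delta\Delta).\tag{7}$$

If $\Pi$ has rank at most $\delta\Delta$, then (7) gives $\mathbb E\|\Pi Au''\|^2=O(\delta\Delta)$. For $\Pi=I$, it gives $\mathbb E\|Au''\|^2\ge\Delta\,\mathbb E\|u''\|^2-O(\delta\Delta)$.

Unconditionally, $A$ and $u$ are independent, so $\mathbb E\|Au\|^2=\Delta$. They are also independent given $Y_j$, so $\mathbb E\langle Au',Au''\rangle=0$. Subtracting gives
$$\mathbb E\|Au'\|^2\le\Delta\big(\kappa_{j-1}^2+O(\delta)\big).$$
Now (6) follows from $\|\Pi Au\|\le\|Au'\|+\|\Pi Au''\|$ and (4). □

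We collect the resulting round complexities in one statement.

**Corollary 1.** *Let $\alpha,\epsilon\in[n^{-c},1/2]$ and $\log^Cn\le b\le n$. The round complexity of (1) in the broadcast congested clique is $\Theta(\log n/\log b)$ on directed graphs. For constant $\alpha$, it is $\Theta(1+\log(1/\epsilon)/\log b)$ on undirected graphs.*

*Proof.* Theorems 2 and 3 give the upper bounds. If $r\le\log n/(5\log b)$, then $n^{1/r}/r^3\ge b^2$, which contradicts Theorem 4 with $\gamma=2$.

Suppose next that $1\le r\le c'\log(1/\epsilon)/\log b$ for a small constant $c'$. Then $b\le n^{1/4}$, $r\le\log n$ and $\epsilon^{-2/r}\ge b^9$, which contradicts Theorem 5. □

## 6. Conclusion

We have given matching bounds on rounds and bandwidth for PageRank under broadcast, in the parameter ranges of Section 1. On undirected graphs with constant $\alpha$, the accuracy determines the number of rounds. On directed graphs, even a coarse estimate needs $\Omega(\log n/\log b)$ rounds, and the same order suffices for inverse-polynomial $\alpha$ and $\epsilon$. We leave open whether Theorem 2 can be achieved with polynomial local computation, and what the exact round complexity is at $b=O(\log n)$.

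## A. More Details for Lemma 2

We use three published results.

**Spectral sketches** (Kapralov et al., 2014, Theorems 1 and 3). For an unweighted undirected graph, there is a random linear sketch of the incidence matrix with $\mathrm{polylog}(n)$ bits per column. With high probability it determines a weighted subgraph whose Laplacian is within a factor $1\pm\frac12$ of the original.

Node $v$ can compute column $v$. For polynomially bounded weights, we round to powers of two and sketch each weight separately, keeping antiparallel arcs in separate sketches. Thus one round of polylogarithmic bandwidth makes a constant-factor spectral approximation public.

**Sparse covers** (Awerbuch & Peleg, 1990). For every $n$-point metric and every $s>0$, there are clusters of diameter $O(s\log n)$ such that each ball of radius $s$ lies in a cluster and each point lies in $O(\log n)$ clusters.

**Matrix Bernstein** (Tropp, 2012). Let $G_e$ be independent mean-zero $n\times n$ matrices of norm at most $a$. Suppose that $\sum_e\mathbb EG_eG_e^\top$ and $\sum_e\mathbb EG_e^\top G_e$ have norm at most $v$. Then $\|\sum_eG_e\|=O(\sqrt{v\log n}+a\log n)$ with high probability.

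The idea of repairing sampling errors by electrical flows, inside clusters of small resistance diameter, is due to Jambulapati et al. (2024). We adapt it so that a single sampling step suffices. Both endpoints of an arc $e=(u,v)$ know its weight $w_e=x_uW_{uv}$. Let $\chi_v$ denote the $v$-th unit row vector.

**Round 1.** Sketch the undirected graph with weights $w_e$, and add the identity to obtain $\tilde L$. Consider the public metric $\|\chi_u-\chi_v\|_{\tilde L^{-1}}$, and take a sparse cover at each of its $O(\log n)$ dyadic scales.

Assign each arc of length in $(s/2,s]$ to a cluster of scale $s$ that contains both endpoints, using a fixed rule. The arcs assigned to one cluster form a *class* $\mathcal C$. Each node takes part in $O(\log^2n)$ classes. Write
$$\mathcal E_{\mathcal C}(h)=\sum_{e\in\mathcal C}w_e(h_u-h_v)^2,\qquad\text{so that}\qquad\sum_{\mathcal C}\mathcal E_{\mathcal C}(h)\le\|h\|_x^2 .$$

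**Round 2.** Sketch every class to obtain a public approximation $H_{\mathcal C}$. For $e=(u,v)\in\mathcal C$, let $i_e$ be the unit electrical flow from $u$ to $v$ in $H_{\mathcal C}$. Let $r_e$ be its energy, which is the effective resistance.

Let $D_{\mathcal C}$ be the maximum of $\|\chi_a-\chi_{a'}\|_{x,*}^2$ over nodes $a,a'$ of the cluster. Since $\mathcal E_{\mathcal C}(h)\le\|h\|_x^2$, we have $\|\chi_u-\chi_v\|_{x,*}^2=O(r_e)$. The choice of scale then gives
$$D_{\mathcal C}=O(\log^2n)\,r_e\qquad\text{for all }e\in\mathcal C.\tag{8}$$

**Round 3.** Using the shared random string, sample each arc independently with probability $p_e=\min(1,kw_er_e)$, where $k=\Theta(\eta^{-2}\log^3n)$. Make the sampled arcs and their weights public, as described below. Each node also broadcasts its weighted in-degree and out-degree in every class. These degrees determine $xW$.

**The Estimate.** For $e=(u,v)\in\mathcal C$, put
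$$Q_e=(\chi_u-\chi_v)^\top(\chi_u-\chi_v),\qquad J_e=\chi_u^\top\chi_v-\chi_v^\top\chi_u,\qquad I_e=\sum_{e'\in H_{\mathcal C}}i_e(e')J_{e'} ,$$
with the edges of $H_{\mathcal C}$ oriented arbitrarily. Then
$$2A=\sum_ew_e(\chi_u^\top\chi_u+\chi_v^\top\chi_v+I_e)+\sum_ew_e\big((J_e-I_e)-Q_e\big).$$
Electrical flows are linear in their demands, so the broadcast degrees determine the first sum. Define $\hat A$ by replacing the second sum with the sum over sampled arcs, weighted by $w_e/p_e$.

**Accuracy.** Let $K_e$ denote either $Q_e$ throughout or $J_e-I_e$ throughout. We claim that
$$|fK_eh^\top|\le O\big(\sqrt{D_{\mathcal C}r_e}\big)\|f\|_x\|h\|_x,\qquad\sum_{e\in\mathcal C}w_e\|hK_e^\top\|_{x,*}^2\le O(D_{\mathcal C})\,\mathcal E_{\mathcal C}(h).\tag{9}$$
For $Q_e$, both bounds follow from $fQ_eh^\top=(f_u-f_v)(h_u-h_v)$.

For $J_e-I_e$, fix a node $c$ of the cluster and put
$$\beta(a,a')=(f_a+f_{a'}-2f_c)(h_{a'}-h_a).$$
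This differs from $fJ_{(a,a')}h^\top$ by a potential difference. Potential differences cancel between two unit flows with the same endpoints, so
$$fK_eh^\top=\beta(e)-\sum_{e'}i_e(e')\beta(e').$$
We have $|f_a+f_{a'}-2f_c|\le2\sqrt{D_{\mathcal C}}\,\|f\|_x$. Since $i_e$ has energy $r_e$, Cauchy–Schwarz gives the first bound in (9).

For the second bound, project $\beta$ orthogonally onto the potential differences of $H_{\mathcal C}$, using its edge weights $w'$. Let $\psi$ be the resulting potential. Then $\sum_{e'}i_e(e')\beta(e')=\psi_v-\psi_u$. Projection does not increase energy, and $H_{\mathcal C}$ approximates the class. Hence
$$\sum_{e\in\mathcal C}w_e(fK_eh^\top)^2\le2\sum_{e\in\mathcal C}w_e\beta(e)^2+O(1)\sum_{e'\in H_{\mathcal C}}w'_{e'}\beta(e')^2 .$$
Sum this over $f$ in an orthonormal basis for $\|\cdot\|_x$. Since $\sum_f(f_a+f_{a'}-2f_c)^2\le4D_{\mathcal C}$, the second bound follows.

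Now put
$$G_e=(\mathbb 1[e\text{ sampled}]/p_e-1)\,w_eL_x^{-1/2}K_eL_x^{-1/2}.$$
This vanishes if $p_e=1$, and otherwise $w_e/p_e=1/(kr_e)$. By (8) and (9), we have $\|G_e\|=O(\log n/k)$ and $\|\sum_e\mathbb EG_e^\top G_e\|=O(\log^2n/k)$. Each $K_e$ is symmetric or antisymmetric, so the other variance is the same. Matrix Bernstein gives
$$\|L_x^{-1/2}(\hat A-A)L_x^{-1/2}\|\le\eta/2 .$$

Finally, $L_x\succeq I$, and $\hat A$ is an $n^{O(1)}$-Lipschitz function of the transmitted weights and degrees when flows are computed by pseudoinverses. Rounding these numbers to $O(\log n)$ bits therefore adds at most $\eta/2$.

**Publishing the Sample.** A node may have many sampled arcs, so we use the peeling method of Becker et al. (2011).

Fix a node set $S$. By Rayleigh monotonicity and Foster's theorem, the sum of $w_er_e$ over the arcs of one class inside $S$ is at most a constant times the number of nodes of $S$ in that cluster. The expected number of sampled arcs inside $S$ is thus $O(k\log^2n)|S|$. By Chernoff and union bounds, with high probability every $S$ contains at most $\ell|S|$ sampled arcs, where $\ell=O(k\log^2n)$.

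Each node encodes its sampled arcs as a vector over a prime field of polynomial size. The coordinates are indexed by the other endpoint and the direction, and the values are the rounded weights. The node broadcasts the number of nonzero entries, together with the product of this vector and a Vandermonde matrix with $4\ell$ rows. This product determines any vector with at most $2\ell$ nonzero entries.

Among the nodes not yet decoded, some node always has at most $2\ell$ undecoded arcs. Everyone decodes that node, subtracts its arcs from the other messages, and repeats. This recovers the whole sample with bandwidth $O(\ell\log n)=\eta^{-2}\mathrm{polylog}(n)$, and completes the proof of Lemma 2. □

## References

Awerbuch, B. and Peleg, D. Sparse partitions. In *FOCS*, 1990.

Becker, F., Matamala, M., Nisse, N., Rapaport, I., Suchan, K., and Todinca, I. Adding a referee to an interconnection network: What can(not) be computed in one round. In *IPDPS*, 2011.

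Chen, L., Kol, G., Paramonov, D., Saxena, R. R., Song, Z., and Yu, H. Near-optimal two-pass streaming algorithm for sampling random walks over directed graphs. arXiv:2102.11251, 2021.

Cohen, M. B., Kelner, J., Peebles, J., Peng, R., Sidford, A., and Vladu, A. Faster algorithms for computing the stationary distribution, simulating random walks, and more. In *FOCS*, 2016.

Das Sarma, A., Molla, A. R., Pandurangan, G., and Upfal, E. Fast distributed PageRank computation. *Theoretical Computer Science*, 561:113–121, 2015.

Drucker, A., Kuhn, F., and Oshman, R. On the power of the congested clique model. In *PODC*, 2014.

Eisenberg, L. and Noe, T. H. Systemic risk in financial systems. *Management Science*, 47(2), 2001.

Forster, S. and de Vos, T. The Laplacian paradigm in the broadcast congested clique. In *PODC*, 2022.

Guruswami, V. and Onak, K. Superlinear lower bounds for multipass graph processing. *Algorithmica*, 76, 2016.

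Halton, J. H. Sequential Monte Carlo. *Proceedings of the Cambridge Philosophical Society*, 58, 1962.

Jambulapati, A., Sachdeva, S., Sidford, A., Tian, K., and Zhao, Y. Eulerian graph sparsification by effective resistance decomposition. arXiv:2408.10172, 2024.

Kapralov, M., Lee, Y. T., Musco, C., Musco, C., and Sidford, A. Single pass spectral sparsification in dynamic streams. In *FOCS*, 2014. arXiv:1407.1289.

Łącki, J., Mitrović, S., Onak, K., and Sankowski, P. Walking randomly, massively, and efficiently. In *STOC*, 2020.

Lofgren, P., Banerjee, S., and Goel, A. Bidirectional PageRank estimation: From average-case to worst-case. arXiv:1507.08705, 2015.

Luo, S. Distributed PageRank computation: An improved theoretical study. In *AAAI*, 2019.

Luo, S. Improved communication cost in distributed PageRank computation – a theoretical study. In *ICML*, 2020.

Nisan, N. and Wigderson, A. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1), 1993.

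Page, L., Brin, S., Motwani, R., and Winograd, T. The PageRank citation ranking: Bringing order to the web. Technical report, Stanford InfoLab, 1999.

Rudelson, M. and Vershynin, R. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18, 2013.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.
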